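# Minimax estimation of the force driving a rough Euler flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak solution of the incompressible Euler equations on the torus of dimension $d\ge2$ is observed in Gaussian white noise of intensity $\varepsilon$. The solution is Hölder continuous with exponent $\alpha<1/3$, and no energy inequality is imposed. We find the exact exponent of $\varepsilon$ in the minimax risk for estimating the divergence-free external force at a point. The force lies in an anisotropic Hölder class whose least index is at least one and belongs to a space variable. The exponent depends on $\alpha$ and is strictly smaller than for linear equations of first order. Even a force known up to one scalar parameter cannot be estimated at the parametric rate: for $d=3$ the best exponent tends to $27/52$ as $\alpha\uparrow1/3$. We also find the exact exponent for estimating the velocity. The lower bounds use priors built by random convex integration.

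*Mathematics Subject Classification (2020):* 62G05, 62C20, 35R30, 35Q31

## 1. Introduction

Recovering the source term of a differential equation from its solution requires differentiation of the data, so the problem is ill posed. When the error in the data is a small white noise, the degree of ill-posedness is measured by the minimax rate of convergence. Chow, Ibragimov and Khasminskii [5] found this rate for wide classes of linear equations. For a nondeficient operator of order $n$ and a source with Hölder indices $\beta_i$, it is $\varepsilon$ to the power
$$2\,(2+\rho+2n/\beta_{\min})^{-1},\qquad \rho=\sum\beta_i^{-1}.\tag{1.1}$$
Their estimator needs neither the side conditions nor uniqueness, and the smoothness of the solution plays no part. At the end of [5] they point out that for nonlinear equations this smoothness does affect the rate.

We determine the dependence for a basic equation whose solutions are expected to be rough under smooth forcing, namely the Euler system
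$$\partial_tu+\operatorname{div}(u\otimes u)+\nabla p=\Theta,\qquad \operatorname{div}u=0.\tag{1.2}$$
In Onsager's description of turbulence, $u$ is a weak solution with Hölder exponent at most $1/3$. We ask how accurately the force that stirs such a fluid can be inferred from noisy measurements of the velocity.

The statistical theory of nonlinear inverse problems has grown considerably since [5]; see [18], and [19] for the planar Navier–Stokes equations. It rests on a stable map from the unknown to the solution, and no such map exists here. Minimax rates for estimating solutions of linear equations with unknown side conditions are obtained in [8]. Closest to our problem is the estimation of quadratic functionals [11], [1], since (1.2) expresses $\Theta$ through $u\otimes u$. The classical rate for such functionals turns out to be too slow here, and the classical least favourable priors are not carried by solutions of (1.2). We know of no earlier minimax result for weak Euler flows.

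Let $u$ be periodic in $d\ge2$ space variables and Hölder continuous with exponent $\alpha<1/3$. Let $\Theta$ have indices $\beta_0$ in time and $\beta_1,\dots,\beta_d$ in space, with $\beta_{\min}=\beta_1\ge1$. Put $D=d+1$ and
$$\gamma=\frac{2\alpha}{D+\alpha},\qquad \kappa=\frac{4+\gamma}{\rho+\left(1+\frac1{\beta_1}\right)\left(2+\frac D{2\alpha}\right)},\qquad \kappa_\infty=\frac{4+\gamma}{2+\frac D{2\alpha}}.\tag{1.3}$$
We prove that the pointwise minimax risk is $\varepsilon^{\kappa+o(1)}$ for the force and $\varepsilon^{\gamma+o(1)}$ for the velocity. If the force is an unknown multiple of a known trigonometric polynomial of zero mean, the risk for the multiplier is $\varepsilon^{\kappa_\infty+o(1)}$. The upper bounds are Theorems 3.1 and 4.1, and the lower bounds are Theorems 6.1–6.3.

The term $\gamma$ in the numerators has a physical meaning. Eddies too small to be seen individually exert a stress that can balance the force. To measure this stress one has to follow them as they are carried by the larger eddies. This is possible only for a limited time, because the carrying velocity is known only up to $\varepsilon^\gamma$. The effect is a statistical form of the random sweeping of Kraichnan [17] and Tennekes [20].

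For the lower bounds we need random exact solutions of (1.2). We obtain them by convex integration, which was developed for continuous Euler flows by De Lellis and Székelyhidi [7] and brought to the exponent $1/3$ by Isett [14]; see also [3]. Our iteration is a variant of the Newton–Nash scheme of Giri and Radu [10], which uses the time oscillations of Cheskidov and Luo [4]. The transported phases and the oscillatory inverse divergence follow [13]. Higher-order expansions in the time oscillation are also used in [9], and random signs appear in [15]. What we add is a randomization under which the solution is a martingale with many nearly local increments, while its value at a point stays spread out. We then show that the small scales of such a flow cannot be detected, without computing any likelihood.

Section two formulates the problem. Section three treats the estimation of the velocity and proves a lemma on Gaussian mixtures. The estimator of the force is given in section four. The random flows are constructed in section five, and the lower bounds and some examples follow in section six. Section seven contains closing remarks.

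## 2. Statement of problem

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\Omega=[0,1]\times\mathbb T^d$, with points $z=(t,x)=(z^0,\dots,z^d)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2=L_2(\Omega)$, and $\mathbb P$ for the Leray projection onto divergence-free fields. The gradient part of a force is absorbed by the pressure and cannot be identified, so we assume $\operatorname{div}\Theta=0$. A continuous divergence-free field $u$ solves (1.2) if
$$(\Theta,\varphi)=-(u,\partial_t\varphi)-(u,(\nabla\varphi)u)\tag{2.1}$$
for all smooth divergence-free $\varphi$ vanishing near $t=0$ and $t=1$.

Throughout the paper
$$d\ge2,\qquad 0<\alpha<1/3,\qquad L>0,\qquad 1\le\beta_1\le\beta_i<\infty\quad(i=0,\dots,d).$$
Write $\beta_i=k_i+\alpha_i$ with $k_i$ an integer and $0<\alpha_i\le1$. Let $\Sigma(\beta,L)$ be the class of fields bounded by $L$ whose $k_i$-th derivative in $z^i$ is Hölder in $z^i$ with exponent $\alpha_i$ and constant $L$, for each $i$. We consider two classes of solutions $(u,\Theta)$ of (1.2) with $\sup_t\|u(t)\|_{C^\alpha}\le L$.

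* In the class $\mathcal E$, the force belongs to $\Sigma(\beta,L)$.
* In the class $\mathcal E_*$, the force is $\vartheta\Theta_*(x)$ with $|\vartheta|\le1$. Here $\Theta_*\neq0$ is a known divergence-free trigonometric polynomial of zero mean.

The observation is
$$Y=u+\varepsilon W,\tag{2.2}$$
where $W$ is an $\mathbb R^d$-valued Gaussian white noise on $\Omega$. We identify $Y$ with its sequence of Fourier coefficients. For a fixed $z_0\in(0,1)\times\mathbb T^d$, the problem is to estimate $\Theta(z_0)$ and $u(z_0)$ over $\mathcal E$, and $\vartheta$ over $\mathcal E_*$.

We always take $\varepsilon$ small. The letters $C,c$ denote positive constants independent of $\varepsilon$. With $\rho=\sum_{i=0}^d\beta_i^{-1}$, the exponents (1.3) satisfy
$$\kappa(1+1/\beta_1)>2\gamma,\qquad \kappa(1+1/\beta_1+\rho/2)<1.\tag{2.3}$$
Indeed, put $\rho'=\rho/(1+1/\beta_1)\le D/2$. The two inequalities reduce to $\gamma(1+\rho')<1$ and $(2+\gamma)(1+\rho'/2)<D/(2\alpha)$. These hold because $D\ge3$, $\alpha<1/3$ and $\gamma<1/5$. The same argument gives (2.3) for $\kappa_\infty$, with $\rho=1/\beta_1=0$. The second inequality says that $\kappa$ is smaller than the exponent (1.1) with $n=1$.

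## 3. Preliminary results

We begin with the velocity. The following lemma is a form of Isett's regularity along the flow [12].

**Lemma 3.1.** *For every solution in $\mathcal E$ or $\mathcal E_*$ and all $t,t+s\in[0,1]$,*
$$|u(t+s,x+su(t,x)+y)-u(t,x)|\le C\big(|y|^\alpha+|s|^{\alpha/(1-\alpha)}\big).$$

*Proof.* Let $u_r$ be a smooth Fourier truncation of $u$ in $x$ at a dyadic scale $r\asymp|s|^{1/(1-\alpha)}$. With $p=-\Delta^{-1}\operatorname{div}\operatorname{div}(u\otimes u)$,
$$(\partial_t+u_r\cdot\nabla)u_r=\Theta_r-\nabla p_r+\operatorname{div}\big(u_r\otimes u_r-(u\otimes u)_r\big).$$
For a divergence-free $u\in C^\alpha$ with $\alpha<1/2$, the last two terms are bounded by $Cr^{2\alpha-1}\|u\|^2_{C^\alpha}$; see [6] and [12, Proposition 2.2 and its proof]. Hence $u_r$ changes by at most $C|s|r^{2\alpha-1}\le Cr^\alpha$ in time $s$ along its trajectory through $(t,x)$. Since $|u-u_r|\le Cr^\alpha$, this trajectory ends within $C|s|r^\alpha\le Cr$ of $x+su(t,x)$. The Hölder condition in $x$ completes the proof. □

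**Theorem 3.1.** *There is an estimator $\hat u$ with $|\hat u|\le L$ such that, uniformly over $\mathcal E$ and $\mathcal E_*$,*
$$\Pr\Big\{\sup_\Omega|\hat u-u|>C\varepsilon^\gamma|\log\varepsilon|^{1/2}\Big\}\le\varepsilon^{10}.$$

*Proof.* Put $\ell_0=\varepsilon^{2/(D+\alpha)}$ and $\tau=\ell_0^{1-\alpha}$, so that $\ell_0^\alpha=\varepsilon^\gamma$. Let $z=(t,x)$ range over a grid of mesh $\asymp\ell_0$, and let $b$ range over a minimal $\varepsilon^\gamma$-net of the ball $|b|\le L$. Denote by $M(z,b)$ the average of $Y$ over the set
$$\{(t+s,\,x+sb+y)\in\Omega:\ |s|\le\tau,\ |y|\le\ell_0\}.$$
Its standard deviation is at most $C\varepsilon(\tau\ell_0^d)^{-1/2}=C\varepsilon^\gamma$. By Lemma 3.1 and Young's inequality,
$$|EM(z,b)-u(z)|\le C(\ell_0+\tau|b-u(z)|)^\alpha\le C\varepsilon^\gamma+\tfrac12|b-u(z)|.$$
The number of pairs $(z,b)$ is polynomial in $1/\varepsilon$. So with probability at least $1-\varepsilon^{10}$ all of them satisfy
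$$|M(z,b)-u(z)|\le C\varepsilon^\gamma|\log\varepsilon|^{1/2}+\tfrac12|b-u(z)|.\tag{3.1}$$
Let $\hat u(z)$ minimize $|M(z,b)-b|$. Taking the $b$ nearest to $u(z)$ shows that the minimum is at most $C\varepsilon^\gamma|\log\varepsilon|^{1/2}$. Then (3.1) with $b=\hat u(z)$ gives the required bound on the grid. Extend $\hat u$ by its value at the nearest grid point. This costs $C\varepsilon^\gamma$, because Lemma 3.1 shows that $u$ is $\alpha$-Hölder in time as well. □

The next lemma is our tool for lower bounds. It combines a Lindeberg-type interpolation with the familiar device of drawing two samples from a posterior law.

Call a bounded Borel function $\psi$ of the observation *admissible* if $|\psi(Y+f)-\psi(Y)|\le\|f\|/\varepsilon$ for all $Y$ and all $f\in L_2$. The Gaussian Poincaré inequality [2] then gives $\operatorname{Var}\psi(Y+\varepsilon W)\le1$ for every fixed $Y$. With independent white noises $W_1,W_2$, put
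$$\Psi(f)=E\psi(f+\varepsilon W_1+\varepsilon W_2).\tag{3.2}$$
Mutual information is denoted by $I(\cdot\,;\cdot)$.

**Lemma 3.2.** *Let a random element $\omega$ determine a field $f\in L_2$ and functions $\bar m_1,\dots,\bar m_N\ge0$, $N\ge2$, with*
$$\|\bar m_j\|\le\varepsilon,\qquad \Big\||f|+\sum\bar m_j\Big\|^2\le\varepsilon^2I_0.$$
*Given $\omega$, let $f_1,\dots,f_N$ be independent centred fields with $|f_j|\le\bar m_j$. Suppose that*
$$E\sum_{j,j'}\big(\bar m_j(\omega),\bar m_{j'}(\omega')\big)^2\le\varepsilon^4B^2$$
*whenever $\omega'$ has the law of $\omega$ and $I(\omega;\omega')\le I_0$. Then for every admissible $\psi$*
$$\Big|E\Psi\Big(f+\sum f_j\Big)-E\Psi(f)\Big|\le2B\log N+1/N.$$

*Proof.* By scaling we may take $\varepsilon=1$. Let the set $S$ contain each $j$ independently with probability $s$. Put $f_S=f+\sum_{j\in S}f_j$ and $F(s)=E\Psi(f_S)$. Then
$$F'(s)=\sum_jE[\Psi(f_{S\cup j})-\Psi(f_{S\setminus j})]=\frac1{1-s}\,E\sum_{j\notin S}[\Psi(f_S+f_j)-\Psi(f_S)].$$
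The first expression gives $|F'|\le N$.

In the second expression set $Y_1=f_S+W_1$ and apply the Cameron–Martin formula to $W_2$. Given $(\omega,S,Y_1)$, the fields $f_j$ with $j\notin S$ still have their conditional laws given $\omega$. Denote integration with respect to these laws by $E_\omega$. Then
$$(1-s)F'(s)=E[\psi(Y_1+W_2)G],\qquad G=\sum_{j\notin S}\Big(E_\omega e^{(f_j,W_2)-\|f_j\|^2/2}-1\Big).$$
Here $G$ may be replaced by $\bar G=E[G\,|\,Y_1,W_2]$, which has zero mean given $Y_1$. By the Poincaré inequality, $(1-s)|F'(s)|\le(E\bar G^2)^{1/2}$.

Let $(\omega',S')$ be a conditionally independent copy of $(\omega,S)$ given $Y_1$. Since $W_2$ is independent of $(\omega,S,Y_1)$,
$$E\bar G^2=E\sum_{j\notin S,\ j'\notin S'}E_\omega E_{\omega'}\big[e^{(f_j,f'_{j'})}-1\big].$$
We have $e^x-1\le x+x^2$ for $|x|\le1$, and the linear term has mean zero. Moreover $I(\omega;\omega')\le I(\omega;Y_1)\le\frac12E\|f_S\|^2\le I_0$. Hence $E\bar G^2\le B^2$. It remains to integrate $|F'|\le B/(1-s)$ over $[0,1-N^{-2}]$, and $|F'|\le N$ over the rest of $[0,1]$. □

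## 4. Source estimation problem

Choose
$$a=\varepsilon^\kappa,\qquad h_i=a^{1/\beta_i},\qquad \ell^{2\alpha}=ah_1,\qquad \tau=\ell\varepsilon^{-\gamma}.$$
By (1.3) and (2.3),
$$\ell^{4\alpha+D}=\varepsilon^{4+\gamma}a^{-\rho},\qquad \varepsilon a^{-\rho/2}\le ah_1,\qquad \ell\le\tau\le\ell^{1-\alpha}\le\ell^{2\alpha}\le h_1\le h_i.\tag{4.1}$$
Let $g$ be a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\max k_i$. Put $g_h(z)=\prod h_i^{-1}g((z^i-z_0^i)/h_i)$. For a coordinate vector $e$ let $\varphi=\mathbb P(g_he)$ and $G=\nabla\varphi$. Taylor's formula in each variable gives, as in [5, Lemma 3.1],
$$|(\Theta,\varphi)-\Theta(z_0)\cdot e|\le Ca.\tag{4.2}$$
The projection $\mathbb P$ commutes with derivatives and has norm at most $C/(p-1)$ in $L_p$, $1<p\le2$. Taking $p=2$ and $p=1+1/|\log\varepsilon|$, we get
$$\|\partial_t\varphi\|+\sum_{|n|\le D}\|h^n\partial^nG\|\le\frac{Ca^{-\rho/2}}{h_1},\qquad \|G\|_{L_1}\le\frac{C|\log\varepsilon|}{h_1}.\tag{4.3}$$

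By adding auxiliary noise, split $Y$ into three independent observations $Y_1,Y_2,Y_3$ of intensity $\sqrt3\,\varepsilon$. Compute $\hat u$ from $Y_1$. Divide $[0,1]$ into equal intervals of length $\asymp\tau$ with left ends $t_i$, and $\mathbb T^d$ into equal cubes of side $\asymp\ell$ with centres $x_j$. Let $\Omega_{ij}$ be the set of $(t,x)$ such that $t$ is in the $i$-th interval and $x-(t-t_i)\hat u(t,x)$ is in the $j$-th cube.

Let $\Pi$ be the orthogonal projection onto the fields that are constant on every $\Omega_{ij}$. Regard $G$ as a multiplication operator. The operator $\mathcal B=G-(1-\Pi)G(1-\Pi)$ has finite rank, and we define
$$\hat\Theta_\varepsilon\cdot e=-(Y_2,\partial_t\varphi)-(Y_2,\mathcal BY_3).\tag{4.4}$$

**Theorem 4.1.** *The estimator (4.4) satisfies*
$$\sup_{\mathcal E}E|\hat\Theta_\varepsilon-\Theta(z_0)|^2\le C\varepsilon^{2\kappa}|\log\varepsilon|^3.$$
*There is also an estimator $\hat\vartheta_\varepsilon$ with $\sup_{\mathcal E_*}E|\hat\vartheta_\varepsilon-\vartheta|^2\le C\varepsilon^{2\kappa_\infty}|\log\varepsilon|^3$.*

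*Proof.* We argue conditionally on $Y_1$. By (2.1), the bias of (4.4) as an estimator of $(\Theta,\varphi)$ is $(u-\Pi u,G(u-\Pi u))$.

Outside the exceptional event of Theorem 3.1, every $(t,x)\in\Omega_{ij}$ satisfies
$$|x+(t_i-t)u(t,x)-x_j|\le C\ell|\log\varepsilon|^{1/2}.$$
By Lemma 3.1 and (4.1), $|u-u(t_i,x_j)|\le C\ell^\alpha|\log\varepsilon|^{\alpha/2}$ on $\Omega_{ij}$. The same bound follows for $|u-\Pi u|$, so by (4.3) the bias is at most $Ca|\log\varepsilon|^{1+\alpha}$. On the exceptional event the bias is at most $C\|G\|_{L_1}\le C\varepsilon^{-2}$, and this contribution to the risk is negligible.

The projection $\Pi$ is also a contraction in $L_\infty$, so $\|\mathcal Bu\|+\|\mathcal B^*u\|\le C\|G\|$. The conditional variance is therefore at most
$$C\varepsilon^2(\|\partial_t\varphi\|^2+\|G\|^2)+C\varepsilon^4\|\mathcal B\|_{HS}^2.$$
The first term is at most $Ca^2$ by (4.1) and (4.3). For the Hilbert–Schmidt norm we have $\|\mathcal B\|^2_{HS}\le C\sum_{i,j}\sup_{\Omega_{ij}}|G|^2$. The set $\Omega_{ij}$ lies within $C\tau$ of $(t_i,x_j)$, so a box with sides $\asymp h_i$ meets at most $C(\tau\ell^d)^{-1}\prod h_i$ of these sets. The Sobolev inequality in each such box, together with (4.3) and (4.1), gives
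$$\varepsilon^4\|\mathcal B\|_{HS}^2\le\frac{C\varepsilon^4a^{-\rho}}{\tau\ell^dh_1^2}=\frac{C\ell^{4\alpha}}{h_1^2}=Ca^2.$$
With (4.2), this proves the first assertion.

For the second, take $\varphi=\chi(t)\Theta_*(x)$ with $\chi\in C_c^\infty(0,1)$ and $(\Theta_*,\varphi)=1$. The same proof applies with $a=\varepsilon^{\kappa_\infty}$, $h_i=1$ and $\rho=0$. □

*Remark 4.1.* Averaging (4.4) over the auxiliary noise gives a nonrandomized estimator with no larger quadratic risk.

## 5. A family of random flows

From now on all constructed fields are periodic in time, so they are defined on $\mathbb T^D$.

We work in a Gevrey class, which avoids any loss of derivatives in the iteration. Put
$$[f]_C=\sup_n\ \sup\frac{|\partial^nf|}{C^{|n|}\,|n|!^2},$$
and call $f$ *G-bounded* if $[f]_C\le C$. We use the following standard facts; see [16] and the references there.

* G-bounded cutoff functions exist.
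* Sums, products and partial derivatives of G-bounded functions are G-bounded.
* If $f$ and $\partial g$ are G-bounded, so is $f\circ g$.
* If a diffeomorphism has a G-bounded derivative and a Jacobian bounded away from zero, its inverse has a G-bounded derivative.
* The flow of a G-bounded vector field on $[-1,1]\times\mathbb R^d$ has G-bounded derivatives in time and in the initial point.

In each case the new constant depends only on the given ones.

Let $v$ be smooth and divergence free, and let $\lambda,\nu$ be large. The *chart* of $(v,\lambda,\nu)$ at time $t_0$ is the map
$$(s,\xi)\mapsto(t_0+s/\nu,\ X(s,\xi)/\lambda),\qquad |s|\le1,\ \xi\in\mathbb R^d,$$
which for fixed $\xi$ follows the trajectory of $v$ with $X(0,\xi)=\xi$. The matrix $J=\partial_\xi X$ has determinant one. Assume that $J$ is G-bounded uniformly in $t_0$. Then $X(s,\cdot)$ is uniformly bi-Lipschitz, and changes of chart have G-bounded derivatives.

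For a constant or a function $B\ge0$, we write $f=\mathcal O(B)$ if in every chart
$$|\partial^nf|\le C^{|n|+1}|n|!^2\,B.$$
The field $f$ may depend on a further variable $r\in\mathbb T$, which is then included among the variables of differentiation. With $D_t=\partial_t+v\cdot\nabla$, the facts above give
$$\mathcal O(B)\mathcal O(B')=\mathcal O(BB'),\quad \nabla\mathcal O(B)=\mathcal O(\lambda B),\quad D_t\mathcal O(B)=\mathcal O(\nu B),\quad \nabla v=\mathcal O(\nu).$$
Finally, put $\mathcal Rf=\nabla\Delta^{-1}f+(\nabla\Delta^{-1}f)^T-(\operatorname{div}\Delta^{-1}f)\,\mathrm{Id}$. This tensor is symmetric, and $\operatorname{div}\mathcal Rf=f$ when $f$ has zero spatial mean.

**Lemma 5.1.** *Let $T$ be $\mathbb P$ or $\mathcal R$. Let $m=1$, or let $m=1_{\mathcal I}(t)(1+\lambda|x-x(t)|)^{-d}$ for a trajectory $x(t)$ of $v$ and an interval $\mathcal I$. If $f=\mathcal O(m)$, then $Tf=\mathcal O(m\log\lambda)$.*

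*Proof.* In the variable $\lambda x$, the operator $T$ is a convolution on $\mathbb R^d/\lambda\mathbb Z^d$ and is bounded in $L_2$ uniformly in $\lambda$. The periodic Green function is analytic away from the origin, and near the origin it differs from the Euclidean one by an analytic function. Hence the kernel satisfies
$$|\partial^n\mathcal K(y)|\le C^{|n|+1}|n|!\,|y|^{-d-|n|},\qquad y\ne0,$$
with distances taken on the torus.

Fix a chart and $\xi_0$, and put $\tilde X(s,\xi)=X(s,\xi)-X(s,\xi_0)$. Then $|\tilde X|\asymp|\xi-\xi_0|$, and $\tilde X/|\xi-\xi_0|$ is G-bounded in $s$. For bounded $|\xi-\xi_0|$, the change of variable $y=\tilde X(s,\xi)$ and its inverse preserve our estimates. So it suffices to estimate $Tf$ at $X(s,\xi_0)+y$, $|y|\le1$, as a function of $(s,y)$.

Let $\chi$ be a cutoff equal to one for $|y|\le2$ and to zero for $|y|\ge3$. The part $\chi(\tilde X)f$ obeys Gevrey bounds in $(s,y)$ with amplitude $m(s,\xi_0)$. So does its image under $T$, by the $L_2$ bound and the Sobolev inequality, because $T$ commutes with $\partial_s,\partial_y,\partial_r$. The other part contributes
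$$\int\mathcal K(y-\tilde X(s,\xi))\,(1-\chi(\tilde X(s,\xi)))\,f(s,\xi)\,d\xi.$$
By the composition rule, the integrand obeys Gevrey bounds with amplitude $(1+|\xi-\xi_0|)^{-d}m(s,\xi)$. The integral of this amplitude is at most $Cm(s,\xi_0)\log\lambda$. □

Put $\eta=(1-3\alpha)/4$ and fix $0<\theta\le\eta$. Constants may now depend on $\theta$, but never on the index $q$ below or on the random variables. Define
$$\lambda_0=\lceil\varepsilon^{-2/(D+\alpha)}\rceil,\quad \lambda_{q+1}=\lceil\lambda_q^{1+\theta}\rceil,\quad \Lambda_q=\lambda_q^\theta,\quad \nu_q=\lceil\lambda_q^{1-\alpha}\rceil,$$
$$\delta_q=\lambda_{q+1}^{-2\alpha},\qquad A_q=\frac{\delta_q\lambda_q}{\nu_q\Lambda_q^\eta},\qquad N_q=\nu_q\lambda_q^d.$$
We often omit the index $q$ and write $+$ for $q+1$.

A *state of level $q$* is a smooth triple $(v,R,\Theta)$, with $v$ divergence free and $R$ symmetric, such that
$$\mathbb P\big(\partial_tv+\operatorname{div}(v\otimes v)-\operatorname{div}R\big)=\Theta\tag{5.1}$$
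and, in all charts of $(v,\lambda,\nu)$,
$$[J-\mathrm{Id}]_1\le c_0,\qquad [R]_1\le c_0\delta,\qquad [v]_1\le1-\lambda^{-\alpha},\qquad |D_tv|\le\lambda^{1-2\alpha}.\tag{5.2}$$
Here $c_0$ is a small constant depending only on $d$.

A state has $N$ *cells* $c=(i,j)\in\mathbb Z/\nu\mathbb Z\times(\mathbb Z/\lambda\mathbb Z)^d$. Let $x_c(t)$ be the trajectory through $(i/\nu,j/\lambda)$. We attach three objects to a cell.

* Its *core* is the image of the cube $|s|\le\frac12$, $|\xi-j|_\infty\le\frac12$ under the chart at $i/\nu$. The cores tile $\mathbb T^D$, and each has volume $1/N$.
* Its *tube* is the set $|\nu t-i|\le1$, $\lambda|x-x_c(t)|\le2d$.
* Its *weight* is $m_c=1_{|\nu t-i|\le1}(1+\lambda|x-x_c(t)|)^{-d}$.

The bi-Lipschitz property gives
$$\sum_cm_c\le C\log\lambda,\qquad\|m_c\|^2\le C/N.\tag{5.3}$$
Join two cells if their tubes meet. The degrees in this graph are bounded by a constant $K\ge1$, and distances between cells will refer to this graph.

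Each cell receives three *seeds*: $\zeta_c$ uniform on $[-1,1]^d$, $\pi_c$ uniform on $[0,1]$, and $U_c$ uniform on the unit sphere of $\mathbb R^4$. All seeds of all levels are independent.

**Lemma 5.2.** *Let $(v,R,\Theta)$ be a state of level $q$. Let $F=\mathcal O(\delta\Lambda^{-\eta})$ be a symmetric tensor with $\operatorname{div}\operatorname{div}F=0$. If $\varepsilon$ is small enough, independently of $q$, then for every value of the seeds there is a state $(v+Z+w,R_+,\Theta+\operatorname{div}F)$ of level $q+1$. It depends measurably on the data and has the following properties.*

(a) *$|Z|\le CA$, $|Z|+|w|\le C\delta^{1/2}$, and $\sup_t\|Z+w\|_{C^\alpha}\le C\Lambda^{-\alpha\eta}$.*

(b) *$Z=\sum Z_c$, where $|Z_c|\le CAm_c$ and $Z_c$ is a centred function of the seeds $\zeta,\pi$ of the cells within distance $K$ of $c$.*

(c) *$Z=\sum y_c+y^*$. The field $y_c$ depends only on $\zeta_c$, vanishes off the tube of $c$, and equals $A\zeta_c$ on its core. For fixed $\pi$, the field $y^*$ is affine in $\zeta$, and $|y^*|\le A/2$.*

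(d) *For fixed $\zeta,\pi$, we have $w=\sum w_c$ with $w_c$ linear in $U_c$. The fields $w_c$ are supported in disjoint subsets of the respective tubes, and these subsets do not depend on $U$.*

*Proof.* Put $\mu=\lceil\nu\Lambda^{2\eta}\rceil$, $k=\lambda\Lambda^{1-\eta}$ and $\Gamma=\Lambda^{-2\alpha-\eta}$. Since $\delta^{1/2}\asymp\Lambda^{-\alpha}\nu/\lambda$ and $3\alpha+4\eta=1$,
$$\frac{A\lambda}\nu\asymp\Gamma,\qquad A^2\le\delta\Gamma,\qquad \frac{\delta\lambda}\mu\asymp A\Lambda^{-\eta},\qquad \frac\mu k\asymp\delta^{1/2}\Gamma,\qquad \frac\lambda k\le\Gamma.\tag{5.4}$$
Also $\delta\Gamma/\delta_+\asymp\Lambda^{2\alpha\theta-\eta}$ is small. Fix an integer $n_0\ge4/(\theta\eta)$.

*Step 1: random stirring.* For each coordinate vector $e_l$ choose a G-bounded divergence-free field $V_l$, supported in $|x|<2d$, with $\Delta V_l=e_l$ for $|x|\le d$. It is obtained by cutting off the stream function of $\frac12(x^{l'})^2e_l$, where $l'\ne l$. Let $\tilde\chi$ be a cutoff supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Put
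$$y_c=A\tilde\chi(\nu t-i)\sum_l\zeta_c^l\,(\Delta V_l)(\lambda(x-x_c(t))),\qquad y=\sum_cy_c=\mathcal O(A).$$
Since $\Delta V_l=\operatorname{div}(\nabla V_l+\nabla V_l^T)$, the field $\partial_ty_c+\operatorname{div}(v\otimes y_c+y_c\otimes v)$ is the divergence of
$$R_c=\frac{A\nu}\lambda\tilde\chi'\sum_l\zeta_c^l(\nabla V_l+\nabla V_l^T)+(v-\dot x_c)\otimes y_c+y_c\otimes(v-\dot x_c).$$
On the tube we have $v-\dot x_c=\mathcal O(\nu/\lambda)$, so $R_c=\mathcal O(\delta\Lambda^{-\eta})$. Thus $\tilde R=R-F+\sum R_c$ is affine in $\zeta$, $\tilde R=\mathcal O(\delta)$, and $|\tilde R|\le2c_0\delta$.

*Step 2: decomposition of the stress.* Choose vectors $l_n$ such that the matrices $l_n\otimes l_n$ form a basis of the symmetric matrices and sum to $\mathrm{Id}$. Any basis of rank-one positive matrices becomes such after a linear change of variables. Let $a_n(\cdot)$ be the coordinates in this basis, so that $a_n\ge\frac12$ near $\mathrm{Id}$.

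Take a cutoff $\chi$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\chi^2(\cdot-j)=1$. In the chart at $i/\nu$ put
$$b_{c,n}=\delta^{1/2}\chi(s)\prod_l\chi(\xi^l-j^l)\ a_n\big(J^{-1}(\mathrm{Id}-\tilde R/\delta)J^{-T}\big)^{1/2}\,Jl_n.$$
Then $b_{c,n}=\mathcal O(\delta^{1/2})$ is supported in the tube of $c$, the tensor $b_{c,n}\otimes b_{c,n}$ is affine in $\zeta$, and
$$\sum_{c,n}b_{c,n}\otimes b_{c,n}=\delta\,\mathrm{Id}-\tilde R.\tag{5.5}$$

*Step 3: random time slots.* Choose G-bounded functions $g_n$ on $\mathbb T$ with $\int g_n^2=1$ and with disjoint supports in $(0,\frac1{4K})$. Divide the cells greedily into $K+1$ groups, none of which contains two neighbours. Group by group, use $\pi_c$ to draw $\tau_c\in\mathbb T$ uniformly among the points at distance at least $\frac1{4K}$ from the shifts already given to the neighbours of $c$. At least half of the circle is available.

The shift $\tau_c$ depends only on seeds within distance $K$ of $c$. The joint law of the shifts is invariant under a common rotation, so each $\tau_c$ is uniform. Put $g_{c,n}(r)=g_n(r-\tau_c)$. For each $r$, the fields $g_{c,n}b_{c,n}$ have disjoint supports.

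*Step 4: the linear correction.* Treat $r$ as an independent variable, to be set equal to $\mu t$ afterwards. Put
$$B_c=\sum_n(1-g_{c,n}^2)\,b_{c,n}\otimes b_{c,n},\qquad \mathcal Lf=\mathbb P(D_tf+f\cdot\nabla v).$$
For $f$ of zero mean in $r$, let $\partial_r^{-1}f$ be the primitive of zero mean. For $\mathcal A=\mathcal L$ or $\mathcal A=D_t$, put $\mathcal S_{\mathcal A}f=\sum_{j=0}^{n_0-1}(-\mathcal A)^j(\mu\partial_r)^{-j-1}f$. Then
$$(\mu\partial_r+\mathcal A)\mathcal S_{\mathcal A}f=f-(-\mathcal A)^{n_0}(\mu\partial_r)^{-n_0}f.\tag{5.6}$$
By Lemma 5.1, each factor $\mathcal A(\mu\partial_r)^{-1}$ multiplies the amplitude by at most $\Lambda^{-2\eta}\log\lambda\le\Lambda^{-\eta}$. Thus $n_0$ factors gain $\lambda^{-4}$. Define
$$y_c^*=\mathcal S_{\mathcal L}\mathbb P\operatorname{div}B_c=\mathcal O(A\Lambda^{-\eta}m_c\log\lambda),\qquad y^*=\sum y_c^*,\qquad Z_c=y_c+y_c^*.$$
These fields are divergence free and have zero spatial mean. By (5.3), $y^*=\mathcal O(A\Lambda^{-\eta}\log^2\lambda)$, so $Z=\sum Z_c=\mathcal O(A)$.

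The field $y_c^*$ depends on $\pi$ only through $r-\tau_c$, and it has zero mean in $r$. It is therefore centred. This proves (b) and (c). By Step 1, (5.1), (5.5) and (5.6), the field $\tilde v=v+Z$ satisfies, at $r=\mu t$,
$$\mathbb P(\partial_t\tilde v+\operatorname{div}(\tilde v\otimes\tilde v))=\Theta+\operatorname{div}F+\mathbb P\operatorname{div}\Big(Z\otimes Z-\sum g_{c,n}^2b_{c,n}\otimes b_{c,n}\Big)+\mathcal O(\delta/\lambda).\tag{5.7}$$

*Step 5: the oscillations.* Fix $(c,n)$ and a unit vector $l_n^\perp\perp l_n$. In the chart at $i/\nu$ let $\phi^0=l_n^\perp\cdot(\xi-j)/\lambda$. Then $D_t\phi^0=0$ and $b_{c,n}\cdot\nabla\phi^0=0$. Put
$$\phi=\phi^0-\int_{i/\nu}^ty\cdot\nabla\phi^0-\mathcal S_{D_t}(y^*\cdot\nabla\phi^0),$$
where the integral is taken along trajectories of $v$. Then $\phi-\phi^0=\mathcal O(A/\nu)$. By (5.4) and (5.6), the vector $\mathbf n=\nabla\phi$ satisfies
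$$\mathbf n=\nabla\phi^0+\mathcal O(\Gamma),\qquad(\mu\partial_r+D_t+Z\cdot\nabla)\phi=\mathcal O(A\Gamma).\tag{5.8}$$
In particular $|\mathbf n|\asymp1$. Let
$$H_c(\sigma)=\sqrt2\,\big(U_c^1\sin\sigma+U_c^2\cos\sigma+\tfrac12U_c^3\sin2\sigma+\tfrac12U_c^4\cos2\sigma\big),$$
so that $(H_c')^2$ has mean one. Omitting the indices, define
$$w_{c,n}=\frac1k\operatorname{div}\Big[gH(k\phi)\frac{b\otimes\mathbf n-\mathbf n\otimes b}{|\mathbf n|^2}\Big]=gH'(k\phi)\,\tilde b+H(k\phi)\,\mathcal O(\delta^{1/2}\Gamma).$$
Here $\tilde b=b+\mathcal O(\delta^{1/2}\Gamma)$ is the projection of $b$ onto $\mathbf n^\perp$. The field $w_{c,n}$ is divergence free by antisymmetry. With $w_c=\sum_nw_{c,n}$ and $r=\mu t$, property (d) follows from Step 3.

*Step 6: the new stress.* By a *wave of size $B$* we mean a real sum, over $(c,n)$ and $1\le|j|\le4$, of terms $fe^{\mathrm ijk\phi}$ with $f=\mathcal O(B)$ supported in the tube of $c$. Thus $w$ is a wave of size $\delta^{1/2}$. Since the supports are disjoint,
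$$w\otimes w=\sum g^2\,b\otimes b+\sum g^2(H'(k\phi)^2-1)\,\tilde b\otimes\tilde b+\mathcal O(\delta\Gamma)+\text{a wave of size }\delta\Gamma.$$
The first sum cancels the sum in (5.7). The divergence of the second sum is a wave of size $\delta\lambda$, because $\tilde b\cdot\mathbf n=0$. By (5.8), the field $\partial_tw+\tilde v\cdot\nabla w+w\cdot\nabla\tilde v$ is a wave of size $\delta^{1/2}(\mu+kA\Gamma)$. By (5.4), both are waves of size $k\delta\Gamma$.

The symmetric matrix $S=|\mathbf n|^{-2}(f\otimes\mathbf n+\mathbf n\otimes f-(f\cdot\mathbf n)\mathrm{Id})$ satisfies $S\mathbf n=f$. Hence
$$fe^{\mathrm ijk\phi}=\operatorname{div}\frac{Se^{\mathrm ijk\phi}}{\mathrm ijk}-\frac{\operatorname{div}S}{\mathrm ijk}\,e^{\mathrm ijk\phi}.$$
The last term gains a factor $\lambda/k$. Applying this identity $n_0$ times, we write a wave of size $k\delta\Gamma$ as the divergence of a symmetric wave of size $\delta\Gamma$, plus a wave of size $\delta/\lambda$. So for $v_+=\tilde v+w$,
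$$\mathbb P(\partial_tv_++\operatorname{div}(v_+\otimes v_+))=\Theta+\operatorname{div}F+\mathbb P(\operatorname{div}R'+E').$$
Here $R'$ is $\mathcal O(\delta\Gamma)$ plus a wave of that size, and $E'$ is $\mathcal O(\delta/\lambda)$ plus a wave of that size. Integrate this equation and (5.1) in $x$. Since $Z+w$ has zero spatial mean, so does $E'$. Thus (5.1) holds at the next level with $R_+=R'+\mathcal RE'$.

*Step 7: change of scale.* Put $\nu'=\delta^{1/2}k\ge\mu$. In a chart of $(v,\lambda,\nu)$ use the variables $s'=s\nu'/\nu$ and $\xi'=\xi k/\lambda$. Every $\mathcal O(1)$ field, evaluated at $r=\mu t$, is G-bounded in $(s',\xi')$. So are the first derivatives of $k\phi$, because $\mathbf n=\mathcal O(1)$ and $(\mu\partial_r+D_t)\phi=\mathcal O(A)$. Hence waves of size one are G-bounded in $(s',\xi')$.

In these variables the trajectories of $v_+$ solve
$$d\xi'/ds'=\delta^{-1/2}J^{-1}(Z+w),$$
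and the right-hand side is G-bounded. Compose with the flow of this equation. It follows that in the charts of $(v_+,k,\nu')$ the new Jacobian $J_+$ and the fields
$$v_+,\qquad\delta^{-1/2}(Z+w),\qquad R'/(\delta\Gamma),\qquad\lambda E'/\delta$$
are G-bounded. By Lemma 5.1 in these charts, $R_+/(\delta\Gamma)$ is G-bounded too. In particular $|\nabla(Z+w)|\le C\delta^{1/2}k$, and interpolation gives (a).

Passing to the charts of $(v_+,\lambda_+,\nu_+)$ multiplies each differentiation by a factor $\asymp\Lambda^{-\eta}$. Since $J_+=\mathrm{Id}$ at $s=0$, we obtain
$$[J_+-\mathrm{Id}]_1\le C\Lambda^{-\eta}\le c_0,\qquad[R_+]_1\le C\delta\Gamma\le c_0\delta_+,$$
$$[v_+]_1\le\max(1-\lambda^{-\alpha}+C\delta^{1/2},\,C\Lambda^{-\eta})\le1-\lambda_+^{-\alpha}.$$
Finally,
$$(\partial_t+v_+\cdot\nabla)v_+=D_tv+(Z+w)\cdot\nabla v+(\partial_t+v_+\cdot\nabla)(Z+w)$$
is bounded by $\lambda^{1-2\alpha}+C\delta k\le\lambda_+^{1-2\alpha}$. This proves (5.2) at level $q+1$. All constants in the proof came from (5.2) and the assumption on $F$, so they do not depend on $q$. □

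Start from the zero state at level $0$. Apply Lemma 5.2 with a nonrandom tensor $F$ at one level $Q$, and with the zero tensor at all other levels. By (a), the fields $v_q$ converge uniformly to a random field $u^F$, and
$$\sup_t\|u^F\|_{C^\alpha}\le C\sum_q\Lambda_q^{-\alpha\eta}\le L,\qquad|u^F-v_q|\le C\delta_q^{1/2}.\tag{5.9}$$
Since $R_q\to0$, every realization of $u^F$ solves (1.2) with $\Theta=\operatorname{div}F$. The field $v_Q$ does not depend on $F$.

## 6. Lower bounds

Fix $q_1\ge1$, depending on $\theta$ but not on $\varepsilon$, with $(1+\theta)^{q_1}\gamma\ge2$. Then $A_{q_1}\le\varepsilon^2$ and $|u^F-v_{q}|\le C\varepsilon^2$ for $q\ge q_1$. For $q\le q_1$ we have $\log\lambda_q\le C|\log\varepsilon|$.

We write $x\lesssim x'$ for $x\le C|\log\varepsilon|^Cx'$. The definitions give $A_q\asymp\lambda_q^{-\alpha-\theta(2\alpha+\eta)}$, and hence
$$\lambda_0^{-2\alpha}\le\varepsilon^2N_0,\qquad A_1\ge c\,\varepsilon^{\gamma+2\theta},\qquad N_qA_{q+1}\ge cN_0A_1.\tag{6.1}$$
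At each level, colour the cells greedily with at most $C$ colours so that cells of one colour are at distance greater than $2K$ from each other. The colouring depends only on the seeds of earlier levels.

The first lemma says that the information contained in the observation cannot locate the velocity more accurately than $A_1$.

**Lemma 6.1.** *Let $q\le q_1$, and let $\omega$ consist of the seeds of the levels below $q$. Let $v'$ be a field determined by a random element $\omega'$ with $I(\omega;\omega')\le N_0$. Then*
$$E\int\frac{dz}{|v_q-v'|+A_q}\lesssim\frac1{A_1}.$$

*Proof.* We use the entropy inequality in the following form. Let $\omega^-,\omega^+$ be disjoint groups of seeds from $\omega$. Suppose that, for fixed values of $\omega^-$ and $\omega'$, the average of $e^{f(\omega^-,\omega^+,\omega')}$ over the unconditional law of $\omega^+$ is at most $e^{g(\omega^-,\omega')}$. Then
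$$Ef\le Eg+I(\omega^+;(\omega^-,\omega'))\le Eg+N_0.\tag{6.2}$$
The last step uses the independence of $\omega^-$ and $\omega^+$.

Put $\mathcal J_j=E\int(|v_j-v'|+A_j)^{-1}dz$. Consider the step from level $j<q$ to level $j+1$, and omit the index $j$. Fix a colour and a point of $[-\frac12,\frac12]^D$. For each cell $c$ of that colour, let $z_c$ be the corresponding point of its core.

*The increment $Z$.* Let $\omega^-$ be the seeds of the earlier levels and $\omega^+=(\zeta,\pi)$. Put
$$p_c=(v-v')(z_c),\qquad f_c=\frac{A_+}{|p_c+Z(z_c)|+A_+}\le1.$$
Let $S$ be a set of cells of the chosen colour. Fix $\pi$ and all $\zeta_c$ with $c\notin S$. By Lemma 5.2(c),
$$(Z(z_c))_{c\in S}=A(\mathrm{Id}+T)(\zeta_c)_{c\in S}+\text{const},\qquad\|T\|_{\ell_\infty\to\ell_\infty}\le\tfrac12.$$
All eigenvalues of $\mathrm{Id}+T$ have modulus at least $\frac12$, so this vector has density at most $A^{-d|S|}$. Since $|Z|\le CA$ and $d\ge2$, the average of $\prod_{c\in S}f_c$ over $\omega^+$ is at most
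$$\prod_{c\in S}A^{-d}\int_{|x|\le CA}\frac{A_+\,dx}{|p_c+x|}\le\prod_{c\in S}\frac{CA_+}{|p_c|+A}.$$
Now expand the right-hand side of $e^{\sum f_c}\le\prod(1+2f_c)$. We see that (6.2) applies with $f=\sum f_c$ and $g=C\sum A_+/(|p_c|+A)$. Integrate over the point of the cube, sum over the colours, and divide by $NA_+$. This gives
$$\tilde{\mathcal J}:=E\int\frac{dz}{|v+Z-v'|+A_+}\le C\mathcal J_j+\frac{CN_0}{NA_+}.$$

*The increment $w$.* Now include $(\zeta,\pi)$ in $\omega^-$ and let $\omega^+=U$. Put $p_c=(v+Z-v')(z_c)$ and $f_c=A_+/(|p_c+w(z_c)|+A_+)$. By Lemma 5.2(d), $w(z_c)$ is a linear function of one seed $U_{c'}$, with $c'$ within distance one of $c$. Hence, for fixed $\omega^-$ and $\omega'$, the $f_c$ are independent under the law of $U$.

We claim that the average of $f_c$ is $\lesssim A_+/(|p_c|+A_+)$. This is trivial if $|p_c|\le A_+$. Otherwise the component of $w(z_c)$ along $p_c$ is distributed as $bU^1$, where $0\le b\le1$ and $U^1$ has density $\frac2\pi\sqrt{1-x^2}$. If $b\le|p_c|/2$, the claim is again trivial. If $b>|p_c|/2$, this component has density at most $2/|p_c|$ on $[-1,1]$, and the average of $f_c$ is at most $CA_+|p_c|^{-1}\log(1/A_+)$.

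As before, (6.2) gives $\mathcal J_{j+1}\lesssim\tilde{\mathcal J}+N_0/(NA_+)$. By (6.1), $\mathcal J_{j+1}\lesssim\mathcal J_j+1/A_1$. Since $\mathcal J_0\le1/A_0\le1/A_1$ and there are at most $q_1$ steps, the lemma follows. □

The second lemma says that cells moving with different velocities overlap only briefly.

**Lemma 6.2.** *Let two states of the same level have velocities $v,v'$ and weights $m_c,m'_{c'}$. Then*
$$\sum_{c,c'}(m_c,m'_{c'})^2\le C\lambda^{-D}\log^4\lambda\int\frac{dz}{|v-v'|+A}.$$

*Proof.* All time integrals below are over the common time interval of $c$ and $c'$, whose length is at most $2/\nu$. Put $\varrho(t)=1+\lambda|x_c(t)-x'_{c'}(t)|$ and $V(t)=\lambda(\dot x_c-\dot x'_{c'})$. Integration in $x$ gives
$$(m_c,m'_{c'})\le C\lambda^{-d}\log\lambda\int\varrho^{-d}dt.$$

By (5.2), $V$ varies by at most $4\nu$ on the interval, and the curve $x_c-x'_{c'}$ has length at most $4/\nu$. If $|V(t)|\ge8\nu$ at some time $t$, then $\lambda(x_c-x'_{c'})$ advances in the direction of $V(t)$ with speed at least $|V(t)|/2$ throughout the interval. Whether or not this happens,
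$$\int\varrho^{-1}\le\frac{C\log\lambda}{|V(t)|+\nu}\qquad\text{for every }t.$$
By the Cauchy–Schwarz inequality,
$$(m_c,m'_{c'})^2\le C\lambda^{-2d}\log^3\lambda\int\frac{\varrho^{1-2d}\,dt}{|V|+\nu}.$$

Since $|\nabla v|+|\nabla v'|\le C\nu$, we have $\lambda|v-v'|(t,x)+\nu\le C(|V|+\nu)\varrho$ whenever $|x-x_c(t)|\le1/\lambda$. Using $2d-2\ge d$, we get
$$(m_c,m'_{c'})^2\le C\lambda^{-d}\log^3\lambda\iint_{|x-x_c(t)|\le1/\lambda}\frac{\varrho^{-d}\,dx\,dt}{\lambda|v-v'|+\nu}.$$
At each time the sum of $\varrho^{-d}$ over $c'$ is at most $C\log\lambda$. The domains of integration for different $c$ have bounded overlap, and $\nu/\lambda\ge A$. The lemma follows. □

Together, these lemmas show that the small scales are hidden by the noise.

**Lemma 6.3.** *For every admissible $\psi$, with $\Psi$ defined by (3.2),*
$$|E\Psi(u^F)-E\Psi(v_Q)|\lesssim\big(\varepsilon^{-4-\gamma-2\theta}\lambda_Q^{-4\alpha-D}\big)^{1/2}+\varepsilon.$$

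*Proof.* Replacing $u^F$ by $v_{\max(Q,q_1)}$ changes $\Psi$ by at most $C\varepsilon$. So it suffices to compare $v_q$ with $v_{q+1}$ for each $q$ with $Q\le q<q_1$.

Reveal the seeds $(\zeta,\pi)$ of level $q$ colour by colour, and then reveal all the seeds $U$. By Lemma 5.2(b),(d), the successive conditional expectations of $v_{q+1}$ lead from $v_q$ to $v_{q+1}$ in at most $C$ steps. Consider one step. Let $\omega$ denote all seeds revealed before it, including those of earlier levels, and let $f=E[v_{q+1}|\,\omega]$.

Each $Z_{c'}$ depends on the seeds of at most one cell of any given colour. In a colour step, group the increments of the $Z_{c'}$ according to that cell. In the last step use $w=\sum w_c$. In either case the increment is a sum $\sum_cf_c$ of fields that are independent and centred given $\omega$, and
$$|f_c|\le\bar m_c:=C\delta_q^{1/2}\sum_{\operatorname{dist}(c,c')\le K}m_{c'}.$$

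We check the hypotheses of Lemma 3.2 with $I_0=N_0$. The number $\delta_0$ is smaller than $\lambda_0^{-2\alpha}$ by a power of $\varepsilon$. So (5.3), (5.9) and (6.1) give
$$\|\bar m_c\|^2\le C\delta_0/N_0\le\varepsilon^2,\qquad\Big(|f|+\sum\bar m_c\Big)^2\le C\delta_0|\log\varepsilon|^2\le\varepsilon^2N_0.$$
Let $\omega'$ have the law of $\omega$, with $I(\omega;\omega')\le N_0$. Apply Lemma 6.2, and then Lemma 6.1 with $v'=v_q(\omega')$. Since the graphs have bounded degree,
$$E\sum_{c,c'}(\bar m_c(\omega),\bar m_{c'}(\omega'))^2\lesssim\delta_q^2\lambda_q^{-D}/A_1\le C\lambda_Q^{-4\alpha-D}\varepsilon^{-\gamma-2\theta}.$$
Lemma 3.2 now gives the assertion, because $1/N_q\le\varepsilon$. □

In the theorems below the infimum is over all estimators $T$ based on (2.2).

**Theorem 6.1.** *For every $\kappa'>\kappa$,*
$$\liminf_{\varepsilon\to0}\ \inf_T\ \sup_{\mathcal E}\ \Pr\{|T-\Theta(z_0)|\ge\varepsilon^{\kappa'}\}\ge\tfrac18.$$
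*Together with Theorem 4.1, this gives*
$$\inf_T\sup_{\mathcal E}\big(E|T-\Theta(z_0)|^2\big)^{1/2}=\varepsilon^{\kappa+o(1)}.$$

*Proof.* Since $\kappa'>\kappa$ is arbitrary, we may take the noise to be $\varepsilon(W_1+W_2+W_3)$. Fix $\bar\kappa\in(\kappa,\kappa')$ and put $a=\varepsilon^{\bar\kappa}$, $h_i=a^{1/\beta_i}$, $\ell^{2\alpha}=ah_1$.

*The forces.* Take $M\asymp a^{-\rho}$ disjoint boxes in $\mathbb T^D$ with sides $2h_i$ and centres $z_1,\dots,z_M$. Let $\chi$ be G-bounded, supported in $(-1,1)^D$, and equal to $(x^1)^3/6$ near the origin. For $\sigma\in\{-1,1\}^M$ put
$$S_\sigma=c_1ah_1^3\sum_j\sigma_j\,\chi\Big(\frac{z-z_j}h\Big),\qquad V_\sigma=(-\partial_2S_\sigma,\partial_1S_\sigma,0,\dots,0),\qquad F_\sigma=\nabla V_\sigma+\nabla V_\sigma^T,$$
where division by $h$ is coordinatewise. The force $\Theta_\sigma=\operatorname{div}F_\sigma=\Delta V_\sigma$ is divergence free, and $\Theta_\sigma(z_j)=c_1a\sigma_je_2$. Since $h_1\le h_i$, the fields $F_\sigma/(c_1ah_1)$ and $\Theta_\sigma/(c_1a)$ are G-bounded in the variables $z^i/h_i$. In particular $\Theta_\sigma\in\Sigma(\beta,L)$ if the constant $c_1$ is small.

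*The level $Q$.* Let $Q$ be the largest $q$ with $\delta_q\Lambda_q^{-\eta}\ge\ell^{2\alpha}$. By (2.3), such a $q$ exists if $\theta$ is small. By maximality, $\lambda_Q\ge\ell^{-1+C_1\theta}$ with $C_1$ independent of $\theta$. As $1-\alpha>2\alpha$, for small $\theta$ we have $\lambda_Q\ge\nu_Q\ge\ell^{-2\alpha}\ge1/h_1$.

By (5.2), the variables $z^i/h_i$ therefore have G-bounded derivatives in the charts of level $Q$. So $F_\sigma=\mathcal O(\delta_Q\Lambda_Q^{-\eta})$, and the flows $u^\sigma=u^{F_\sigma}$ are defined. They and all their translates in $\mathbb T^D$ belong to $\mathcal E$. By (1.3),
$$\varepsilon^{-4-\gamma}\ell^{4\alpha+D}=\varepsilon^{(4+\gamma)(\bar\kappa/\kappa-1)}a^{-\rho}.$$
Hence, if $\theta$ is fixed small enough, Lemma 6.3 gives
$$|E\Psi(u^\sigma)-E\Psi(v_Q)|=o(\sqrt M)\tag{6.3}$$
uniformly in $\sigma$ and in admissible $\psi$.

*The test.* Suppose that some $T$ has error probability at most $\frac18$ throughout $\mathcal E$. Applying $T$ to translates of the observation, we obtain signs $\hat\sigma_j$, each of which is wrong with probability at most $\frac18$. Let $\mathcal U_\sigma$ be the set of observations for which $\hat\sigma$ differs from $\sigma$ in at most $M/4$ places. For fixed $Y$, put $P_\sigma(Y)=\Pr\{Y+\varepsilon W_3\in\mathcal U_\sigma\}$. The inequalities of Markov and Hoeffding give
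$$EP_\sigma(u^\sigma+\varepsilon W_1+\varepsilon W_2)\ge\tfrac12,\qquad2^{-M}\sum_\sigma P_\sigma(Y)\le e^{-M/8}\quad\text{for all }Y.\tag{6.4}$$

Let $\Phi$ be the standard normal distribution function, and let $\psi_\sigma$ be $-\Phi^{-1}(P_\sigma)$ truncated to $[0,\sqrt M/4]$. By the Neyman–Pearson lemma, a shift of $Y$ by $f\in L_2$ changes $\Phi^{-1}(P_\sigma)$ by at most $\|f\|/\varepsilon$. So $\psi_\sigma$ is admissible.

By the first inequality in (6.4), under $u^\sigma$ we have $P_\sigma\ge\frac14$ with probability at least $\frac13$. On that event $\psi_\sigma\le1$. Thus
$$E\Psi_\sigma(u^\sigma)\le1+\sqrt M/6.$$
On the other hand, $\psi_\sigma<\sqrt M/4$ requires $P_\sigma>\Phi(-\sqrt M/4)\ge ce^{-M/16}$. By the second inequality in (6.4), for each $Y$ this holds for a fraction at most $Ce^{-M/16}$ of the vectors $\sigma$. Since $v_Q$ does not depend on $\sigma$,
$$2^{-M}\sum_\sigma E\Psi_\sigma(v_Q)\ge(1-o(1))\sqrt M/4.$$
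For small $\varepsilon$ the last two displays contradict (6.3). □

**Theorem 6.2.** *In the one-parameter problem,*
$$\inf_T\sup_{\mathcal E_*}\big(E|T-\vartheta|^2\big)^{1/2}=\varepsilon^{\kappa_\infty+o(1)}.$$

*Proof.* The upper bound is in Theorem 4.1. For the lower bound we again use the noise $\varepsilon(W_1+W_2+W_3)$. Let $a=\ell^{2\alpha}=\varepsilon^{\bar\kappa}$ with $\bar\kappa>\kappa_\infty$, and choose $Q$ as in the preceding proof. The tensors $0$ and $a\mathcal R\Theta_*$ produce random flows with $\vartheta=0$ and $\vartheta=a$.

For small $\theta$ the bound in Lemma 6.3 now tends to zero. The function $\Pr\{Y+\varepsilon W_3\in\mathcal U\}$ is admissible for every Borel set $\mathcal U$. So the two laws of the observation are at total variation distance $o(1)$, and the risk is at least $ca$. □

**Theorem 6.3.** *For the velocity,*
$$\inf_T\sup_{\mathcal E}\big(E|T-u(z_0)|^2\big)^{1/2}=\varepsilon^{\gamma+o(1)}.$$
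*The same holds if it is known that $\Theta=0$.*

*Proof.* The upper bound follows from Theorem 3.1. For the lower bound take $u=u^F$ with $F=0$, and let $\omega'=Y$. By (5.9) and (6.1), $I(\omega;Y)\le E\|u\|^2/(2\varepsilon^2)\le N_0$.

Let $v'(z)$ be the estimator of $u(z)$ obtained by applying $T$ to a translate of $Y$. By Lemma 6.1 with $q=q_1$ and Jensen's inequality,
$$A_1\lesssim E\int|u-v'|\,dz+\varepsilon^2.$$
The expectation on the right is at most the maximal risk of $T$ over the unforced flows. By (6.1) this risk is at least $\varepsilon^{\gamma+3\theta}$, and $\theta$ can be taken arbitrarily small. □

*Example 6.1.* Let $d=3$ and $\beta_i=\beta\ge1$ for all $i$. As $\alpha$ increases to the Kolmogorov–Onsager value $1/3$,
$$\gamma\to\frac2{13},\qquad\kappa\to\frac{27\beta}{52\beta+78}.$$
For a linear equation of first order, (1.1) gives $\beta/(\beta+3)$, which tends to one with increasing smoothness of the source. For the Euler system the exponent stays below $27/52$.

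*Example 6.2.* Consider the Kolmogorov forcing $\Theta=\vartheta\sin(2\pi x^1)e_2$. The best exponent for $\vartheta$ is
$$\kappa_\infty=\frac{4\alpha(2D+3\alpha)}{(D+\alpha)(D+4\alpha)}.$$
As $\alpha\uparrow1/3$ it tends to $42/65$ for $d=2$ and to $27/52$ for $d=3$. It tends to zero with $\alpha$. It always exceeds the classical exponent $8\alpha/(D+4\alpha)$ for a quadratic functional of a general $C^\alpha$ function of $D$ variables [11], [1].

## 7. Concluding remarks

For the linear equations of [5], the rate is determined by the order of the operator and the smoothness of the source. For the Euler system below the Onsager exponent it also depends on the smoothness of the solution, and finite-dimensional knowledge of the source does not remove this dependence. The equation also helps the statistician. The velocity exponent $2\alpha/(D+\alpha)$ exceeds the exponent $2\alpha/(D+2\alpha)$ for a general $C^\alpha$ field, and the velocity exponent in turn enters the rate for the force.

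Our results determine the exponents, but not the logarithmic factors or the constants, and our estimators use the values of $\alpha$, $\beta$ and $L$. The flows in the lower bounds are weak solutions with unspecified initial data, and they are not shown to satisfy an energy inequality. We do not know whether such an inequality would change the exponents. The range $\alpha\ge1/3$, where the construction of section five is not available, is also not treated here.

## References

[1] Bickel, P.J., Ritov, Y.: Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā Ser. A **50**, 381–393 (1988)

[2] Bogachev, V.I.: Gaussian Measures. Providence: Amer. Math. Soc., 1998

[3] Buckmaster, T., De Lellis, C., Székelyhidi, L., Vicol, V.: Onsager's conjecture for admissible weak solutions. Comm. Pure Appl. Math. **72**, 229–274 (2019)

[4] Cheskidov, A., Luo, X.: Sharp nonuniqueness for the Navier–Stokes equations. Invent. Math. **229**, 987–1054 (2022)

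[5] Chow, P.-L., Ibragimov, I.A., Khasminskii, R.Z.: Statistical approach to some ill-posed problems for linear partial differential equations. Probab. Theory Relat. Fields **113**, 421–441 (1999)

[6] Constantin, P., E, W., Titi, E.S.: Onsager's conjecture on the energy conservation for solutions of Euler's equation. Comm. Math. Phys. **165**, 207–209 (1994)

[7] De Lellis, C., Székelyhidi, L.: Dissipative continuous Euler flows. Invent. Math. **193**, 377–407 (2013)

[8] Doumèche, N.: Minimax rates for imperfect physics-informed regression. arXiv:2610.29532 (2026)

[9] Giardi, M., Székelyhidi, L.: Onsager's conjecture for ideal magnetohydrodynamics. arXiv:2609.19506 (2026)

[10] Giri, V., Radu, R.-O.: The Onsager conjecture in 2D: a Newton–Nash iteration. Invent. Math. **238**, 691–768 (2024)

[11] Ibragimov, I.A., Nemirovskii, A.S., Khasminskii, R.Z.: Some problems on nonparametric estimation in Gaussian white noise. Theory Probab. Appl. **31**, 391–406 (1987)

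[12] Isett, P.: Regularity in time along the coarse scale flow for the incompressible Euler equations. arXiv:1307.0565

[13] Isett, P.: Hölder Continuous Euler Flows in Three Dimensions with Compact Support in Time. Princeton: Princeton University Press, 2017

[14] Isett, P.: A proof of Onsager's conjecture. Ann. of Math. **188**, 871–963 (2018)

[15] Isett, P.: Nonuniqueness and existence of continuous, globally dissipative Euler flows. Arch. Ration. Mech. Anal. **244**, 1223–1309 (2022)

[16] Komatsu, H.: The implicit function theorem for ultradifferentiable mappings. Proc. Japan Acad. Ser. A **55**, 69–72 (1979); Ultradifferentiability of solutions of ordinary differential equations. Ibid. **56**, 137–142 (1980)

[17] Kraichnan, R.H.: Kolmogorov's hypotheses and Eulerian turbulence theory. Phys. Fluids **7**, 1723–1734 (1964)

[18] Nickl, R.: Bayesian Non-linear Statistical Inverse Problems. Berlin: EMS Press, 2023

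[19] Nickl, R., Titi, E.S.: On posterior consistency of data assimilation with Gaussian process priors: the 2D Navier–Stokes equations. Ann. Statist. **52**, 1825–1844 (2024)

[20] Tennekes, H.: Eulerian and Lagrangian time microscales in isotropic turbulence. J. Fluid Mech. **67**, 561–567 (1975)
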